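# Structured Gene-Environment Interaction Analysis with False Discovery Rate Control below the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured gene-environment (G-E) interaction analysis assumes that adjacent G factors have similar effects. We ask how much this can improve identification if the false discovery rate (FDR) must also be controlled when the assumption is wrong. We propose to test the accuracy of a structured estimate on held-out data. Under G-E independence and known bounds on fourth moments, eigenvalues and the range of linkage disequilibrium (LD), this controls the FDR in finite samples, with no assumption of sparsity, smoothness or hierarchy.

Optimality is established in a Gaussian model with one binary E factor, bounded effects, and an unknown, well-conditioned LD matrix. Consider $p$ SNPs and $s\le p^{1-\zeta}$ interactions, with $\zeta>0$ fixed, that have size of order $s^{-1/2}$ and are smooth over windows of length $w\le s/48$. The minimax sample size for identifying a fixed fraction of them has order $(s/w)\log p+\sqrt s$ when LD has range at most $w$. It has order $(s/w)\log p+\sqrt p$ when the range is unrestricted. Far more interactions than subjects can therefore be identified. In contrast, the knockoff+ filter needs at least of order $s$ subjects, whatever statistic it uses.

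## 1 Introduction

Gene-environment (G-E) interactions are believed to be numerous and individually weak, and few can be identified one at a time. Joint analysis therefore draws on prior knowledge. Examples are the "main effects, interactions" hierarchy (Bien et al., 2013) and the similarity of effects at adjacent G factors (Hebiri and van de Geer, 2011; Guo et al., 2016).

Wu, Zhang and Ma (2018) combined the two. They write each interaction as a main effect times a multiplier, and smooth both along the chromosome or over a gene network. Their simulations show large gains in identification. Their theory gives a consistent local minimizer when all $s$ nonzero main effects and multipliers are much larger than $\sqrt{s/n}$, at a rate that does not improve with smoothness. Two questions remain. How weak can the interactions be when the structure is right? And what protects the reported list when it is wrong, given that smoothing spreads a signal onto its null neighbors?

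Several procedures use prior knowledge and control the false discovery rate (FDR) whether or not it is correct. They include p-value weighting (Genovese et al., 2006), AdaPT (Lei and Fithian, 2018), and knockoffs (Barber and Candès, 2015; Candès et al., 2018). Spector and Fithian (2022) derived asymptotically optimal knockoff statistics. Limits on power are known for sparse sequences without structure (Abraham et al., 2024) and for a known two-group model (Nie and Wu, 2023). These results do not determine what the best valid procedure can gain from structure.

The closest earlier work concerns counting non-nulls among independent z-scores (Carpentier and Verzelen, 2019; Brennan et al., 2020). For a two-point mixture with a weak effect $\mu$, Brennan et al. show that order $\mu^{-4}$ z-scores are necessary and sufficient. That exponent, and their alternative with half as many effects of twice the size, reappear below. We also borrow the held-out estimation of squared loss from the theory of honest confidence sets (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). Our lower bounds use mixtures in the manner of Ingster et al. (2010) and Cai and Guo (2017).

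In this study, we develop a procedure that turns any estimate into a list of discoveries. It has finite-sample FDR control under G-E independence and known moment, eigenvalue and LD range bounds (Theorem 1). It allows $p\gg n$ and does not need the genotype distribution. For a Gaussian model with one binary E factor, bounded effects and well-conditioned LD, we prove three further results.

- With independent SNPs, a truncated fourth moment of the interaction vector governs how many discoveries any valid procedure can make (Theorem 2). For $s$ equal effects, the threshold is an expected z-score of $s^{-1/4}$.
- The procedure attains the minimax sample size for sparse, spline-smooth interactions under short-range LD. It also does so under unrestricted LD when the total signal has constant order (Theorem 3).
- The knockoff+ filter cannot find a fixed fraction of the interactions when their expected z-scores vanish (Theorem 4).

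## 2 Methods

Consider $n\ge3$ iid subjects, each with a response $Y$, E factors $Z\in\mathbb R^q$, and G factors $X\in\mathbb R^p$. Let $W=Z\otimes X$ collect the $qp$ products. The model is
$$Y=Z'\theta+X'\beta+W'\eta+\varepsilon. \tag{1}$$
A procedure reports a list $R$ of interactions. Its FDR is the expectation of $\#\{j\in R:\eta_j=0\}/(|R|\vee1)$, and the target level is $\alpha\in(0,1)$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $\odot$ is the componentwise product.

Let $m$ be a pilot estimate of $\eta$. The proposed procedure reports the sign of $m_j$ with each discovery. It controls the expectation of the larger proportion
$$\mathrm{FDP}^{\pm}=\#\{j\in R:\eta_jm_j\le0\}/(|R|\vee1).$$
The starting point is that, for $m_j\ne0$,
$$1\{\eta_jm_j\le0\}\le(\eta_j-m_j)^2/m_j^2. \tag{2}$$
The average of the right side over a long list can be estimated accurately even when no single term can.

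**Accommodating unknown LD.** Let $\Sigma=E(XX')$ and $\Gamma=E(WW')$. Held-out data estimate $g=\Gamma(\eta-m)$, which involves the unknown $\Gamma$. We use a known graph on the G factors that contains every pair with a nonzero entry in $\Sigma^{-1}$. For SNPs with LD of range $\ell$, it joins SNPs at most $\ell$ positions apart. For gene expressions, it can be a network. The complete graph is always allowed.

For two interactions, write $i\sim j$ if their G factors are equal or adjacent. For a set $A$ of interactions, let $A^+=\{i:i\sim j\text{ for some }j\in A\}$.

### 2.1 Computation

Split the sample into parts 0, 1 and 2, each of size $n_0=\lfloor n/3\rfloor$. The constants $B$, $\nu$ and $\Lambda$ are those of Conditions (C2) and (C3) below.

**Step 1** From part 0 and any external information, compute $m$ and a candidate list $R_0\subset\{j:m_j\neq0\}$. If there are no candidates, report nothing. The list may be drawn at random among nonempty lists. Let $a_j$ be the mean of $1\{j\in R_0\}/|R_0|$ over this draw.

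**Step 2** With $0/0=0$, compute
$$d_j=\Lambda^2\max_{i\sim j}\frac{a_i}{m_i^2},\qquad \tau^2=\frac{B^2(\nu+B\|m\|)^2}{n_0},\qquad \kappa=\tau^2\|d\|.$$

**Step 3** For $t=1,2$, let $\hat g^{(t)}$ be the average of $W(Y-W'm)$ over part $t$. Compute
$$T=\sum_jd_j\,\hat g^{(1)}_j\hat g^{(2)}_j.$$

**Step 4** If $\kappa\le0.4\alpha$ and $T\le\alpha/2$, report $R=R_0$. Otherwise report nothing.

**Pilot estimates.** Any pilot may be used, including the estimator of Wu, Zhang and Ma (2018). For the sample size results, we fix a matrix $U$ with orthonormal columns and a target effect size $b$, and set
$$\hat\vartheta\in\arg\min_{\vartheta}\frac1{2n_0}\sum_{\text{part }0}(Y-W'U\vartheta)^2+\lambda\|\vartheta\|_1,\qquad m=U\hat\vartheta,\qquad R_0=\{j:|m_j|\ge b/2\}. \tag{3}$$
Here $\lambda=A_0\sqrt{\log p/n_0}$, with $A_0$ a large absolute constant. To use adjacency, $U$ spans the piecewise linear vectors on consecutive windows. To use the hierarchy, it spans the products of estimated main effects with smooth multipliers. The main computation is then one lasso fit.

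### 2.2 Statistical properties

For FDR control, we use the following conditions.

**(C1)** $Z$ and $X$ are independent and centered, and $E(\varepsilon\mid Z,X)=0$.

**(C2)** For known $\nu$ and $B$, $EY^4\le\nu^4$ and $E(u'W)^4\le B^4$ for all unit vectors $u$.

**(C3)** For known $\Lambda$, $\lambda_{\min}(\Gamma)\ge1/\Lambda$. The off-diagonal entries of $\Sigma^{-1}$ vanish outside the known graph.

These conditions allow discrete genotypes and heteroscedastic errors. The graph requirement in Condition (C3) holds with $\ell=1$ when a genotype is the sum of two iid binary Markov chains. It holds with range $\ell$ for independent LD blocks of length at most $\ell+1$.

**Theorem 1:** Under Conditions (C1)-(C3), for every pilot and every $(\theta,\beta,\eta)$,
$$E(\mathrm{FDP}^{\pm})\le\alpha.$$
If the candidate list is not randomized, then also $P(\mathrm{FDP}^{\pm}>\alpha\mid m,R_0)\le10\kappa/\alpha$.

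All proofs are in the Appendix. To study power, we specialize to the following family.

**(C4)** $q=1$, $\theta=0$, and $Z=\pm1$ with equal probabilities. The variables $Z$, $X\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and $(\Sigma^{-1})_{ij}=0$ for $|i-j|>\ell$. Moreover, $\|\beta\|\le1$, $\|\eta\|\le1$, and $0<\sigma\le1$.

Denote this family by $\mathcal P_\ell$. It satisfies Conditions (C1)-(C3) with $B=\Lambda=2$ and $\nu=4$. A possibly randomized procedure is *valid on* $\mathcal P_\ell$ if its FDR is at most $\alpha$ throughout $\mathcal P_\ell$.

For the lower bounds, fix any $\beta$ with $\|\beta\|\le1$, and let $P_\eta$ be the law with $\Sigma=I$ and $\sigma=1$. If this $\beta$ has no zero entry, all laws used in those bounds satisfy the hierarchy. Below, $C$ and $c$ are positive constants that depend only on their subscripts, if any.

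Let $\mu_j=\sqrt n|\eta_j|$ be the standardized effects, with ordered values $\mu_{(1)}\ge\cdots\ge\mu_{(p)}$. Define
$$I_r=\sum_{j=1}^p\min\{\mu_j,\mu_{(r)}\}^4,\qquad 1\le r\le p.$$

**Theorem 2:** Fix any $\eta$ with $\|\eta\|\le1/3$ and any $r$.

(a) Suppose $I_r>0$, and use this fixed vector as the pilot. There is a randomized candidate list for which the procedure is valid on $\mathcal P_\ell$ and has the following property. Under every law in $\mathcal P_\ell$ with interaction vector $\eta$, it makes at least $r$ true discoveries with probability at least
$$1-C\alpha^{-1}\sqrt{(2\ell+1)/I_r}.$$

(b) Every procedure valid on $\mathcal P_\ell$, even one designed for this $\beta$ and $\eta$, satisfies
$$P_\eta(|R|\ge2r)\le4\alpha+9I_r^{1/4}.$$

For bounded $\ell$ and fixed $\alpha<1/4$, the single quantity $I_r$ thus measures the value of perfect prior knowledge at $P_\eta$. With $s$ effects of common size $\mu$, we have $I_r=s\mu^4$ for all $r\le s$. If $s\mu^4\to\infty$, all of them can be identified. If $s\mu^4\to0$, even two discoveries have probability at most $4\alpha+o(1)$.

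We next let the pilot learn the structure from the data. Let $\eta'J\eta=\sum_{j=2}^{p-1}(\eta_{j+1}-2\eta_j+\eta_{j-1})^2$ be the spline type penalty. For positive integers $s$ and $w$, define
$$\mathcal F=\left\{\eta:\ \|\eta\|_0\le s,\quad \eta'J\eta\le sb^2/w^4,\quad \#\{j:|\eta_j|\ge b\}\ge s/2\right\}.$$
The locations, signs and shapes of the effects are unknown. A procedure *succeeds* if, under every law in $\mathcal P_\ell$ with $\eta\in\mathcal F$, it makes at least $s/4$ true discoveries with probability at least $0.9$. Let $n^*_\ell$ be the smallest sample size at which some procedure valid on $\mathcal P_\ell$ succeeds. We need one more condition.

**(C5)** $\alpha\le0.1$ and $\zeta\in(0,1)$ are fixed, $48w\le s\le p^{1-\zeta}$, $sb^2\le1/54$, and $p$ exceeds a constant depending on $\alpha$ and $\zeta$.

**Theorem 3:** Under Condition (C5), the following hold, with constants depending only on $\alpha$ and $\zeta$.

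(a) If $\ell\le w$, then
$$n^*_\ell\asymp\frac1{b^2}\left(\frac{\log p}{w}+\frac1{\sqrt s}\right).$$

(b) If $\ell=p$ and $sb^2\ge c_0>0$, then, with constants depending also on $c_0$,
$$n^*_p\asymp\frac sw\log p+\sqrt p.$$

(c) If FDR control is required only when $\eta\in\mathcal F$, the smallest sample size has order $\log p/(wb^2)$, for every $\ell$.

The upper bounds in (a) and (b) are attained by the proposed procedure with pilot (3), tuned using $w$ and $b$. With probability at least $0.9$, it reports, with correct signs, at least 99% of the interactions with $|\eta_j|\ge b$.

Parts (a) and (c) give the price of protection against a wrong structure. It is a constant factor when $w\le\sqrt s\log p$. Beyond that point, more smoothness no longer reduces the order of the sample size.

The factorization $\eta=\beta\odot\gamma$ gives a similar gain when the main effects are rough but the multiplier $\gamma$ is smooth.

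**Corollary 1:** Consider a law in $\mathcal P_\ell$, with $p$ large, $\|\eta\|_0\le s$, and $|\eta_j|\ge b$ for at least $s/2$ indices. Let $\tilde\beta$ be a fixed external estimate of the main effects. Let $\mathcal V$ be a $k$-dimensional space of multipliers, such as a spline space. Suppose that
$$\min_{\gamma\in\mathcal V}\|\eta-\tilde\beta\odot\gamma\|^2\le c_\alpha sb^2,\qquad nb^2\ge C_\alpha\left(\frac{k\log p}{s}+\sqrt{\frac{2\ell+1}{s}}\right).$$
Use pilot (3), with $U$ spanning $\tilde\beta\odot\mathcal V$. Then the procedure is valid on $\mathcal P_\ell$ and, with probability at least $0.9$, reports at least 99% of the interactions with $|\eta_j|\ge b$.

For bounded $\ell$ and $k\log p\le\sqrt s$, this reaches the $s^{-1/4}$ threshold of Theorem 2.

## 3 Comparison with alternatives

Given statistics $K_1,\ldots,K_p$, the knockoff+ filter reports $\{j:K_j\ge t\}$. Here $t$ is the smallest nonzero $|K_j|$ for which
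$$1+\#\{j:K_j\le-t\}\le\alpha\,\#\{j:K_j\ge t\},$$
and nothing is reported if there is none.

We require only a *sign symmetry* property. For each $j$, under the law obtained from $P_\eta$ by setting $\eta_j=0$, changing the sign of $K_j$ leaves the joint law of the statistics unchanged. This holds for fixed-X knockoffs, and for model-X knockoffs applied to $W$ and $Y-X'\beta$. The statistics may be designed with full knowledge of $\beta$ and $\eta$.

**Theorem 4:** (a) Under sign symmetry, for every integer $k\ge1$, the knockoff+ filter satisfies
$$E_\eta|R|\le C_{\alpha,k}\Big(1+\sum_j\mu_j^{2k}\Big).$$

(b) Consider independent $z_j\sim N(\mu_j,1)$ with $s\to\infty$ nonzero means and $\max_j|\mu_j|\sqrt{\log s}\to0$. Suppose that a procedure controls the FDR whenever the $z_j$ are independent and the null ones are standard normal, with arbitrary non-null laws. Then $P(R\ne\emptyset)\le\alpha+o(1)$.

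By part (a), if $s$ standardized effects are at most $s^{-c}$ and the others vanish, knockoff+ makes $O(1)$ discoveries on average. Part (b) covers p-value weighting and AdaPT.

The proposed procedure also applies in the setting of (b). Take $\hat g^{(1)}=z+\xi-m$ and $\hat g^{(2)}=z-\xi-m$, with an independent $\xi\sim N(0,I)$, and set $\tau^2=2$, $\Lambda=1$ and $\ell=0$. It escapes the bound because it uses the noise level of the non-null statistics as well.

Table 1 summarizes the results. Its last row follows from part (a) with $k=1$.

**Table 1:** Sample size needed to succeed on $\mathcal F$, under Conditions (C4) and (C5), with $sb^2\asymp1$ and $s$ large.

| Setting | Order of sample size |
|---|---|
| FDR control only when the structure holds | $(s/w)\log p$ |
| FDR control on $\mathcal P_\ell$, $\ell\le w$ | $(s/w)\log p+\sqrt s$ |
| FDR control on $\mathcal P_p$ | $(s/w)\log p+\sqrt p$ |
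| Knockoff+, any statistic, known LD | at least $s$ |

## 4 Discussion

We have determined, in a Gaussian G-E model, how much structure can improve identification when the error guarantee may not rely on it. For $s$ sufficiently smooth effects of comparable size and short-range LD, the sample size is smaller than that of knockoff+ by a factor of order at least $\sqrt s$.

The guarantee concerns the list as a whole, which is accepted or rejected as a unit. No single member need be significant. The constants are conservative, and we have not studied numerical performance. Nearly collinear SNPs make $\Lambda$ large, and G-E dependence violates Condition (C1). The optimal rate for $w<\ell<p$ and adaptation to unknown $w$ and $b$ remain open.

## Appendix

### Proof of Theorem 1

Condition on part 0 and the external information, so that $m$ and $a$ are fixed. By Condition (C1), $W$ is uncorrelated with $Z$, $X$ and $\varepsilon$. Hence $E\hat g^{(t)}=g=\Gamma(\eta-m)$. By Condition (C2) and the Cauchy-Schwarz and Minkowski inequalities, for unit $u$,
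$$E\{(u'W)^2(Y-W'm)^2\}\le B^2(\nu+B\|m\|)^2.$$
Thus $\mathrm{Cov}(\hat g^{(t)})\preceq\tau^2I$.

Since $\Gamma^{-1}=\{E(ZZ')\}^{-1}\otimes\Sigma^{-1}$, we have $(\eta-m)_A=(\Gamma^{-1})_{A,A^+}\,g_{A^+}$ for every set $A$. Therefore $\|(\eta-m)_A\|^2\le\Lambda^2\|g_{A^+}\|^2$. Apply this to $A=\{j:a_j/m_j^2>t\}$ and integrate over $t>0$. Together with (2), this gives
$$F:=\sum_ja_j1\{\eta_jm_j\le0\}\le\sum_j\frac{a_j}{m_j^2}(\eta_j-m_j)^2\le\sum_jd_jg_j^2=:D.$$

Write $\hat g^{(t)}=g+\xi_t$ and $M=\mathrm{diag}(d)$. Then
$$T-D=g'M\xi_1+g'M\xi_2+\xi_1'M\xi_2.$$
The three terms are centered and uncorrelated. Each of the first two has variance at most $\tau^2\|Mg\|^2\le\kappa D$, and the third has variance at most $\tau^4\|d\|^2$. Hence
$$ET=D,\qquad\mathrm{Var}(T)\le2\kappa D+\kappa^2. \tag{A1}$$

If $\kappa>0.4\alpha$, nothing is reported. Otherwise $E(\mathrm{FDP}^{\pm})=F\cdot P(T\le\alpha/2)$, because the draw of $R_0$ is independent of $T$. This is at most $\alpha$ if $D\le\alpha$. If $D>\alpha$, then (A1) gives $\mathrm{Var}(T)\le\alpha D$, and Cantelli's inequality yields
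$$P(T\le\alpha/2)\le\frac{\alpha D}{\alpha D+(D-\alpha/2)^2}\le\frac\alpha D.$$
As $F\le D$, the first claim follows.

For a nonrandom list, $\mathrm{FDP}^{\pm}>\alpha$ requires $\kappa\le0.4\alpha$, $D>\alpha$ and $T\le\alpha/2$. By Chebyshev's inequality, its probability is at most $4(2\kappa D+\kappa^2)/D^2\le10\kappa/\alpha$. ∎

We also record that
$$D\le\alpha/4\quad\Longrightarrow\quad P(R\ne R_0)\le15\kappa/\alpha. \tag{A2}$$
This is trivial if $\kappa>0.4\alpha$. Otherwise Chebyshev's inequality gives the bound $8\kappa/\alpha+16\kappa^2/\alpha^2\le15\kappa/\alpha$.

### Proof of Theorem 2

**Part (a).** Order the indices so that $\mu_1\ge\cdots\ge\mu_p$. Set $a_j=\min(\mu_j,\mu_r)^4/I_r$ and $a_{p+1}=0$. Choose $R_0=\{1,\ldots,i\}$ with probability $i(a_i-a_{i+1})$. These probabilities sum to one, vanish unless $r\le i\le\|\eta\|_0$, and produce the weights $a_j$ in Step 1.

Since $a_j/m_j^2\le n\min(\mu_j,\mu_r)^2/I_r$,
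$$\|d\|^2\le\Lambda^4(2\ell+1)\sum_ja_j^2/m_j^4\le16(2\ell+1)n^2/I_r.$$
Also $\tau^2\le C/n$, and $D=0$ when the interaction vector equals $m$. Theorem 1 and (A2) give the claim.

For part (b), we use the following mixture bound.

**Lemma 1:** For $\|\delta\|^2\le1/2$, let $Q_\delta$ be the law of $n$ iid jointly Gaussian pairs $(x,\xi)$ with $x\sim N(0,I)$, $\xi\sim N(0,1)$ and $\mathrm{Cov}(x,\xi)=\delta$. Let $\bar Q$ be the average of $Q_{\omega\odot\delta}$ over uniform random signs $\omega$. Then
$$\mathrm{TV}(\bar Q,Q_0)\le3n\Big(\sum_j\delta_j^4\Big)^{1/2}.$$

*Proof.* Let $V=\sum_j\delta_j^4$ and $t=n^2V$. The claim is trivial if $t>1/8$, so assume $t\le1/8$.

For symmetric $A$ and $\tilde A$ of operator norm below one, the likelihood ratios of $N(0,I+A)$ and $N(0,I+\tilde A)$ to $N(0,I)$ have inner product $\det(I-A\tilde A)^{-1/2}$. With an independent copy $\tilde\omega$ of $\omega$, this gives
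$$1+\chi^2(\bar Q,Q_0)=E(1-u)^{-n},\qquad u=\sum_j\omega_j\tilde\omega_j\delta_j^2.$$
As $|u|\le1/2$, we have $-\log(1-u)\le u+u^2$. Also $Ee^{yu}\le e^{y^2V/2}$ for all $y$. With an independent $G\sim N(0,1)$,
$$Ee^{nu+nu^2}=Ee^{(n+\sqrt{2n}G)u}\le Ee^{t+2nVG^2}\le e^t(1-4t)^{-1/2}\le e^{5t}\le1+8t.$$
Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Part (b).** We may assume $I_r\le1$. Keep the ordering above. Let $\delta_j=\eta_j1\{j>r\}$ and $\sigma_1^2=1-\|\delta\|^2\ge8/9$. For signs $\omega$, consider the law with $\Sigma=I$, interactions $\eta+\omega\odot\delta$, and error variance $\sigma_1^2$. It belongs to $\mathcal P_\ell$. Let $\bar P$ be the uniform mixture of these laws, with expectation $\bar E$.

Put $\xi=Z(Y-X'\beta)-X'\eta$. The data are equivalent to the $n$ triples $(Z,X,\xi)$, and $Z$ is independent of $(X,\xi)$ under each of these laws. The pairs $(X,\xi)$ follow $Q_0$ under $P_\eta$ and $\bar Q$ under $\bar P$. By Lemma 1, $\mathrm{TV}(\bar P,P_\eta)\le3I_r^{1/2}$.

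Next we show that the data reveal little about any $\omega_j$. For $j>r$, Bayes' formula gives
$$h_j:=\bar E(\omega_j\mid\text{data},\omega_{-j})=\tanh(\omega_jv_j+\sqrt{v_j}\,G_j),\qquad v_j=\frac{\eta_j^2}{\sigma_1^2}\sum_{i=1}^nX_{ij}^2,$$
where $G_j$ is standard normal given the design and $\omega$. Hence
$$|h_j|\le\min(1,v_j)+\sqrt{v_j}|G_j|\le\sqrt{v_j}(1+|G_j|).$$
Since $E(1+|G_j|)^4\le20$ and $Ev_j^2\le3(9/8)^2\mu_j^4$, we get $\bar Eh_j^4\le81\mu_j^4$. Therefore $\bar E\max_{j>r}|h_j|\le3I_r^{1/4}$.

Let $\pi_j=1\{j\in R\}/(|R|\vee1)$. An index $j>r$ with $\omega_j=-1$ is null, and $\bar E(\pi_j\omega_j)=\bar E(\pi_jh_j)$. Validity therefore implies
$$\alpha\ge\bar E\sum_{j>r}\pi_j\frac{1-\omega_j}2\ge\frac14\bar P(|R|\ge2r)-\frac32I_r^{1/4}.$$
Adding the total variation bound proves the claim. ∎

### Proofs of Theorem 3 and Corollary 1

The next two lemmas concern laws in $\mathcal P_\ell$. The first is a standard lasso argument, included to account for the main effects and the approximation error.

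**Lemma 2:** Let $\|\vartheta\|_0\le k$ with $k\ge1$, and suppose that $\rho=\eta-U\vartheta$ has $\|\rho\|\le1$. If $n\ge Ck\log p$, then with probability at least $1-C/p$, pilot (3) satisfies
$$\|m-U\vartheta\|^2+\|m-\eta\|^2\le C(\|\rho\|^2+k\log p/n).$$

*Proof.* Let $V$ be the design matrix of (3). Its rows are iid $N(0,U'\Sigma U)$. Let $e$ be the vector with entries $Y-W'U\vartheta$. These are sub-Gaussian with bounded norm, and $E(V'e/n_0)=U'\Sigma\rho$. For large $A_0$, Bernstein's inequality and a union bound give
$$\|V'e/n_0-U'\Sigma\rho\|_\infty\le\lambda/2$$
with probability at least $1-C/p$.

We also use Theorem 1 of Raskutti et al. (2010). For $n_0$ iid $N(0,\Psi)$ rows in dimension at most $p$, it gives, with probability at least $1-Ce^{-cn_0}$ and for all $\Delta$,
$$\|V\Delta\|/\sqrt{n_0}\ge\tfrac14\|\Psi^{1/2}\Delta\|-9\max_j\Psi_{jj}^{1/2}\sqrt{\log p/n_0}\,\|\Delta\|_1.$$
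Here the right side is at least $\|\Delta\|/6-13(\lambda/A_0)\|\Delta\|_1$.

Take $\Delta=\hat\vartheta-\vartheta$ and $H=2\|\rho\|+2\lambda\sqrt k$. Compare the objective at $\hat\vartheta$ and $\vartheta$, using $\|\vartheta\|_1-\|\hat\vartheta\|_1\le2\sqrt k\|\Delta\|-\|\Delta\|_1$. This gives
$$\frac{\|V\Delta\|^2}{2n_0}+\frac\lambda2\|\Delta\|_1\le H\|\Delta\|.$$
If $A_0$ and $n/(k\log p)$ are large enough, then $13(\lambda/A_0)\|\Delta\|_1\le26H\|\Delta\|/A_0\le\|\Delta\|/12$. It follows that $\|\Delta\|\le288H$. Since $m-U\vartheta=U\Delta$ and $m-\eta=U\Delta-\rho$, the claim follows. ∎

**Lemma 3:** Let $\epsilon_0=\alpha/1024$. Suppose that $S_b=\{j:|\eta_j|\ge b\}$ has at least $s/2$ elements and that $\|m-\eta\|^2\le\epsilon_0sb^2$. Then $R_0=\{j:|m_j|\ge b/2\}$ contains at least 99% of $S_b$ with correct signs, and at most a fraction $\alpha/64$ of $R_0$ is null. Moreover, given $m$,
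$$P(R\ne R_0)\le\frac{C\sqrt{|R_0^+|}}{\alpha nsb^2}.$$

*Proof.* At most $4\epsilon_0s$ indices have $|m_j-\eta_j|\ge b/2$. This gives $|R_0|\ge s/4$ and the first two claims. Hence $d_j\le64/(sb^2)$, with $d_j=0$ outside $R_0^+$. Since $\|g\|\le2\|m-\eta\|$, we have $D\le256\epsilon_0=\alpha/4$. Finally, $\|\eta\|\le1$ implies $sb^2\le2$, so $\|m\|\le2$ and $\tau^2\le C/n$. Apply (A2). ∎

**Upper bounds in Theorem 3.** Let $h=\max(1,\lfloor\delta w\rfloor)$, where $\delta>0$ is a small constant depending on $\alpha$. Then $h\ge\delta w/2$. Partition the SNPs into consecutive windows with lengths in $[h,2h)$. Let $U$ consist of orthonormal bases of the linear functions on each window.

Let $f_I$ be the projection of $\eta_I$ onto the linear functions on window $I$. Consider the line through the first two values of $\eta_I$. Its error at any point is a sum of second differences inside $I$, with coefficients at most $|I|$. The Cauchy-Schwarz inequality gives, for $h\ge2$,
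$$\sum_I\|\eta_I-f_I\|^2\le(2h)^4\,\eta'J\eta\le16\delta^4sb^2.$$
For $h=1$, the left side is zero.

The leverages of a linear fit on $I$ are at most $4/|I|$. Thus every linear $f$ on $I$ satisfies
$$\max_jf_j^2\le4\|f\|^2/h. \tag{A3}$$
Call a window *heavy* if it contains more than $h/16$ nonzero effects, and *light* otherwise. There are at most $16s/h$ heavy windows. On a light window, (A3) gives $\|f_I\|^2=\eta_I'f_I\le\|\eta_I\|\|f_I\|/2$, so that $\|\eta_I\|^2\le\frac43\|\eta_I-f_I\|^2$.

Let $U\vartheta$ equal $f_I$ on heavy windows and zero elsewhere. Then $\|\vartheta\|_0\le64s/(\delta w)$ and $\|\rho\|^2\le22\delta^4sb^2$. Choose $\delta$ small and suppose that $nb^2\ge C_\alpha\log p/w$. As $sb^2\le1$, Lemma 2 applies. With probability at least $1-C/p$,
$$\|m-U\vartheta\|^2+\|m-\eta\|^2\le\epsilon_0sb^2. \tag{A4}$$

By (A3), each light window that meets $R_0$ contributes at least $hb^2/16$ to $\|m-U\vartheta\|^2$. On the event (A4), $R_0$ therefore meets at most $17s/h$ windows, and
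$$|R_0^+|\le\min\{p,\ 34s(1+\ell/h)\}.$$
This is at most $C_\alpha s$ when $\ell\le w$. Lemma 3 and Theorem 1 now give the upper bounds in (a) and (b), and the 99% claim.

For (c), report $R_0$ without testing. When $\eta\in\mathcal F$, its FDR is at most $\alpha/64+C/p\le\alpha$.

**Proof of Corollary 1.** Apply Lemma 2 with $U\vartheta$ the projection of $\eta$ onto $\tilde\beta\odot\mathcal V$. Since $sb^2\le2$, the assumptions give (A4) with probability at least $1-C/p$. On that event $|R_0|\le s+4\epsilon_0s$, so $|R_0^+|\le2s(2\ell+1)$. Lemma 3 and Theorem 1 complete the proof. ∎

**Lower bounds in Theorem 3.** Put $L=12w$, $k=\lfloor s/L\rfloor\ge4$ and $M=\lfloor p/(kL)\rfloor$. Then $3s/4\le kL\le s$. Form $k$ groups of $M$ cells, each cell consisting of $L$ consecutive SNPs. Activate one cell per group, assigning it the effects
$$4b\sin^2(\pi i/L),\qquad i=1,\ldots,L,$$
and set all other effects to zero.

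Each resulting $\eta$ has at most $s$ nonzero entries, of which at least $8wk\ge s/2$ are at least $b$. Its squared norm is $6kLb^2\le1/9$. At most $2s$ of its second differences are nonzero, and each is at most $8\pi^2b/L^2$ in absolute value. Since $128\pi^4<12^4$, it belongs to $\mathcal F$. Consider any procedure that succeeds and has the required FDR control.

*(i) The term $\log p/w$.* This step uses FDR control only for $\eta\in\mathcal F$. Let $\mathcal E$ be the event that $|R|\le2s$ and $R$ contains at least $s/4$ positions in active cells. If $|R|>2s$, more than half of $R$ is false, which has probability at most $2\alpha$. Thus $P(\mathcal E)\ge0.7$, where $P$ is the joint law with uniformly chosen active cells.

Let $Q$ choose the cells in the same way but generate the data with $\eta=0$. Let $y_i\in[0,1]$ be the fraction of the active cell of group $i$ covered by $R$. Under $Q$ and given $R$ with $|R|\le2s$, the $y_i$ are independent, and $\sum_iEy_i\le2s/(LM)\le3k/M$. By convexity, $EM^{y_i}\le\exp(M\,Ey_i)$. On $\mathcal E$ we have $\sum_iy_i\ge k/4$. For large $p$, Markov's inequality gives
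$$Q(\mathcal E)\le e^{3k}M^{-k/4}\le M^{-k/8}.$$
The Kullback-Leibler divergence of $P$ from $Q$ is $n\|\eta\|^2/2\le3nsb^2$. By the data processing inequality,
$$0.7\,(k/8)\log M\le3nsb^2+\log2.$$
Since $k\ge s/(16w)$ and $M\ge\lfloor p^\zeta\rfloor$, we obtain $nb^2\ge c_\zeta\log p/w$. This proves the lower bound in (c).

*(ii) The term $1/\sqrt s$.* Fix one of these vectors, and take $r=\lfloor s/8\rfloor$. Then $I_r\le256sn^2b^4$. Theorem 2(b) gives $0.9\le0.4+9I_r^{1/4}$, and hence $nb^2\ge c/\sqrt s$. With (i), this proves the lower bound in (a).

*(iii) The term $\sqrt p$.* Let $\ell=p$. Fix one of these vectors, with support $S$. Put $t=\|\eta\|\le1/3$ and $v=\eta/t$. Let $u$ vanish on $S$ and have entries $\pm|S^c|^{-1/2}$ elsewhere. Consider the law with
$$\Sigma_u=I+\tfrac12(uv'+vu'),\qquad\eta_u=2tu,\qquad\sigma_u^2=1-3t^2.$$
It belongs to $\mathcal P_p$, and under it every index in $S$ is null.

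Put $\xi=Z(Y-X'\beta)-X'\eta$ as before. Under this law, $(X,\xi)$ is Gaussian and independent of $Z$. Both $(X_S,\xi)$ and $X_{S^c}$ are standard normal, and
$$\mathrm{Cov}(X_{S^c},X_S)=\tfrac12u_{S^c}v_S',\qquad\mathrm{Cov}(X_{S^c},\xi)=\tfrac32t\,u_{S^c}.$$
Under $P_\eta$, the same holds with both covariances equal to zero.

Let $\varrho^2=\frac14+\frac94t^2\le\frac12$. Rotate $(X_S,\xi)$ so that its first coordinate is $(\frac12v'X+\frac32t\xi)/\varrho$. Only this coordinate is correlated with $X_{S^c}$, with covariance $\varrho u_{S^c}$. By Lemma 1, the uniform mixture over $u$ is within total variation distance $1.5n/\sqrt{p-s}$ of $P_\eta$. Using validity under both $P_\eta$ and the mixture,
$$0.9\le E_\eta\frac{|R\cap S^c|}{|R|\vee1}+E_\eta\frac{|R\cap S|}{|R|\vee1}\le2\alpha+\frac{1.5n}{\sqrt{p-s}}.$$
Thus $n\ge c\sqrt p$. With (i), this proves the lower bound in (b). ∎

### Proof of Theorem 4

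**Part (a).** Fix $j$. Write $P=P_\eta$, and let $Q$ be the law with $\eta_j$ set to zero. Given the design, $\log(dP/dQ)$ is $N(v/2,v)$ under $P$ and $N(-v/2,v)$ under $Q$, where $v=\eta_j^2\sum_iX_{ij}^2$. Let $\delta=\frac14\log(1/\alpha)$ and $A=\{|\log(dP/dQ)|>\delta\}$. Since $Ev^k\le C_k\mu_j^{2k}$, Markov's inequality gives
$$P(A)+Q(A)\le C_{\alpha,k}\,\mu_j^{2k}.$$

Let $\mathcal H_j$ be the $\sigma$-field generated by $|K_j|$ and the other statistics. For $F\in\mathcal H_j$, sign symmetry gives
$$P(F,K_j>0)\le e^\delta Q(F,K_j<0)+P(A)\le e^{2\delta}P(F,K_j<0)+e^\delta Q(A)+P(A).$$
Define
$$\psi_j=1\{K_j>0\}-\alpha^{-1/2}1\{K_j<0\},\qquad e_j=\max\{E(\psi_j\mid\mathcal H_j),0\}.$$
Taking $F=\{e_j>0\}$ shows that $Ee_j\le C_{\alpha,k}\,\mu_j^{2k}$.

Order the indices $j_1,\ldots,j_p$ by decreasing $|K_j|$, breaking ties by index. Let $\mathcal G_t$ be generated by all the magnitudes and the first $t$ signs. The intersection of $\{j_t=j\}$ with any event in $\mathcal G_{t-1}$ lies in $\mathcal H_j$. Hence $E(\psi_{j_t}\mid\mathcal G_{t-1})\le E(e_{j_t}\mid\mathcal G_{t-1})$. It follows that, for every $N$,
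$$\sum_{t\le N}\psi_{j_t}\le M_N+H,\qquad H=\sum_{t=1}^pE(e_{j_t}\mid\mathcal G_{t-1}).$$
Here $M$ is a martingale with $M_0=0$ and increments bounded by $1+\alpha^{-1/2}$, and $EH=\sum_jEe_j$.

A nonempty $R$ consists of the positive statistics among the first $N$, for some $N$. The remaining ones among these are negative and number at most $\alpha|R|$. So $N\le2|R|$, and $\sum_{t\le N}\psi_{j_t}\ge c_\alpha|R|$ with $c_\alpha=1-\sqrt\alpha$. Therefore
$$c_\alpha|R|/2\le\max_{t\ge0}(M_t-c_\alpha t/4)+H.$$
The expected maximum is at most $\sum_{t\ge1}E(M_t-c_\alpha t/4)_+$, which is at most $C_\alpha$ by Azuma's inequality. This proves (a).

**Part (b).** Let $S=\{j:\mu_j\ne0\}$, $\mu=\max_j|\mu_j|$, $t=2\sqrt{\log s}$, and $\varrho=\exp(-\mu t-\mu^2/2)\to1$. Let $\phi$ be the standard normal density and $f_j$ the density of $z_j$. On $[-t,t]$, we have $\varrho\le f_j/\phi\le1/\varrho$.

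For $j\in S$, replace $f_j$ by the density $\tilde f_j=\max(f_j,\varrho\phi)/N_j$, where $1\le N_j\le1+s^{-2}$. The resulting joint law $\tilde P$ is within total variation distance $1/s$ of $P$.

Each $\tilde f_j$ is the sum of a null component $\varrho\phi/N_j$ and a non-null component $(f_j-\varrho\phi)_+/N_j$. When $|z_j|\le t$, the posterior probability of the null component is at least $\varrho^2$. Indices outside $S$ are always null. The procedure controls the FDR given the component labels, so
$$\alpha\ge\varrho^2\,\tilde P\Big(R\ne\emptyset,\ \max_{j\in S}|z_j|\le t\Big).$$
Since $P(\max_{j\in S}|z_j|>t)\le se^{-(t-\mu)^2/2}\to0$, the claim follows. ∎
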